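\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bdet}{B_{\mathrm{det}}}
\newcommand{\Bsto}{B_{\mathrm{sto}}}
\newcommand{\gGA}{\widehat g_{\mathrm{GA}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How Large Is the Bias of External Guidance?\\
A Sharp Fourth-Root Law for Guidance-Augmented GRPO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reasoning models are often trained on prompts that contain hints and then deployed without them. Torres et al.\ (2026) model a hint as a guidance operator that moves the distribution of length-$T$ rollouts by at most $\delta$ in total variation. They state that the resulting gradient bias has worst-case order $\delta\sqrt T$. We determine the true order. For Lipschitz and smooth token log-probabilities and any fixed group size, it is
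\[
\Theta\bigl(\delta\sqrt T+\sqrt\delta\,T^{1/4}\bigr)
\quad\text{and}\quad
\Theta\bigl(\delta\sqrt{T\log(e/\delta)}+\sqrt\delta\,T^{1/4}\bigr)
\]
for deterministic and stochastic operators respectively. Thus $\delta\sqrt T$ is correct for deterministic operators exactly when $\delta\gtrsim T^{-1/2}$, and randomising the hint costs a further $\sqrt{\log(e/\delta)}$ in that term. The upper bounds need the divergence to be small only on a ball of radius $\widetilde O(T^{-1/2})$. They improve the bound $\sqrt{\delta T}$ given by smoothness of the objective by a factor of up to $T^{1/4}$. The lower bounds use one question, one parameter and a binary vocabulary, and they also determine the stationarity floor of guided training. With $m$ bounded derivatives the second term becomes $\delta^{1-1/m}T^{1/(2m)}$, which is again sharp.
\end{abstract}

\section{Introduction}
\label{sec:intro}

GRPO \citep{shao} learns from a question only if some rollouts in a group succeed and others fail. On hard questions it is therefore common to add a hint, a solution prefix or a retrieved pattern to the prompt \citep{liao,xia,agrawal}. \citet{torres} describe such methods by a single random map from questions to prompts, called the \emph{guidance operator}. Its strength $\delta$ is the total-variation distance between guided and unguided rollouts. Their algorithm, GA-GRPO, gives weight $\lambda$ to the guided gradient. Their convergence theorem and their rule for choosing $\lambda$ both rest on a bias bound of order $\lambda\delta\sqrt T$, which they state to be tight.

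The guidance operator has an unusual feature: the guided and unguided rollouts come from the same model, so both distributions move with the parameters. The bias is therefore the \emph{derivative} of a small function, and small functions can have large derivatives. This raises three questions. First, \emph{how large can the bias be at a given divergence}? Second, \emph{does it matter whether the hint is random}? Third, \emph{how close to stationarity for the unguided objective can guided training get}?

The existing arguments do not settle these questions. The proof of Lemma~1 of \citet{torres} bounds a sum of $T$ token scores by $O(\sqrt T)$ on every rollout, whereas that bound holds only on average under the policy itself. It also uses the unguided score on guided rollouts, so it does not concern the gradient of their guided objective. A valid bound follows from Landau's inequality $\|f'\|_\infty^2\le4\|f\|_\infty\|f''\|_\infty$ \citep{landau}. Expected rewards are $O(T)$-smooth, so the bias is $O(\sqrt{\delta T})$. At $\delta=1/T$ the two candidate answers are $T^{-1/2}$ and $1$. We show that the answer there is $T^{-1/4}$.

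The reason is that the curvature of an expected reward has two sources. One is the product of $T$ token probabilities. It contributes order $T$, but it is analytic in the parameter and cannot create fast oscillations of appreciable size. The other is the curvature of the individual token probabilities. It can be rough, but it adds up along the rollout like a martingale and contributes only order $\sqrt T$. Only the second source is subject to the square-root loss in Landau's inequality.

\paragraph{Contributions.} Let the token log-probabilities be $L$-Lipschitz and $\beta$-smooth, with $\beta\ge L^2$. Put $\Lambda=\log(e/\delta)$ and
\begin{equation}
\label{eq:rates}
B_0=\min\bigl\{L\sqrt T,\ \sqrt{\beta\delta}\,T^{1/4}\bigr\},\qquad
\Bdet=\delta L\sqrt T+B_0,\qquad
\Bsto=\delta L\sqrt{T\Lambda}+B_0 .
\end{equation}
\begin{itemize}
\item We prove a dimension-free inequality from values to gradients. If the reward gained from a hint stays within $\delta$ of a constant on a small ball, its gradient at the centre is $O(\Bsto)$ (Theorem~\ref{thm:value}).
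\item For each fixed group size, we show that the worst-case bias of GA-GRPO is $\Theta(\lambda\Bdet)$ over deterministic operators and $\Theta(\lambda\Bsto)$ over stochastic ones. This is sharp jointly in $\lambda,\delta,T,L$ and $\beta$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item We show that the same quantities are the stationarity floor. In our examples no parameter is nearly stationary for both the mixed and the unguided objective, so a better optimiser of the mixed objective does not help (Corollary~\ref{cor:floor}).
\item We obtain the sharp rate for stochastic operators at every higher order of smoothness (Theorem~\ref{thm:smooth}). We also show that scoring guided rollouts under the unguided prompt has worst-case bias $\Theta(\lambda\delta LT)$ (Section~\ref{sec:analysis}).
\end{itemize}

\paragraph{Organization.} Earlier work is discussed in Section~\ref{sec:related}, and the model is set up in Section~\ref{sec:method}. The theorems and their proofs are in Section~\ref{sec:theory}. Section~\ref{sec:analysis} works through three small examples.

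\section{Related Work}
\label{sec:related}

\paragraph{Guidance in RL for Reasoning.} The guidance operator, its divergence and the mixed estimator are due to \citet{torres}, the closest earlier work. \citet{liao} keep the hint in the prompt both when sampling and when differentiating, as we do. \citet{agrawal} observe that such training optimises a different objective, give an example where it selects the wrong policy, and correct it by importance weighting. \citet{xia} compare hinted and unhinted success probabilities at a fixed parameter. We quantify the mismatch between the gradients.

\paragraph{Bias of Policy Gradients.} Bounds linear in total variation are known for model error \citep{abachi} and for stale rollouts \citep{song}. They integrate one function against two distributions. Here the function changes too, because the score depends on the prompt. Smoothness of the expected return under assumptions like ours is standard \citep{papini,yuan}. Combined with Landau's inequality it gives $O(\sqrt{\beta\delta T})$, the best valid earlier bound that we know for this problem. The same square root governs finite differences of noisy function values \citep{berahas}. We use the observation of \citet{davis} that GRPO with binary rewards ascends a monotone transform of the success probability.

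\paragraph{Interpolation Inequalities.} Derivatives of densities have been bounded by distances between distributions for Gaussian mixtures, with logarithmic losses \citep{jiang}, and for smooth non-degenerate random vectors, with small polynomial losses \citep{bally}. Our families have only two derivatives, and the issue is the dependence on $T$. Truncating an analytic function at degree about $\log(1/\delta)$ is a familiar device \citep{demanet}, as are Bernstein's inequality and localisation by Chebyshev polynomials \citep{borwein}. The quadratic approximation in Theorem~\ref{thm:upper} is the one used in Le Cam's local asymptotic normality \citep{vaart}.

\section{Guidance-Augmented GRPO}
\label{sec:method}

\subsection{Problem Formulation}

Prompts come from a countable set and tokens from a finite vocabulary. Given a prompt $g$, the policy with parameter $\theta\in\mathbb R^d$ produces $o=(a_1,\dots,a_T)$ with probability $\pi_\theta(o\mid g)=\prod_{t}\pi_\theta(a_t\mid g,a_{<t})$. A question $q$ is a prompt drawn from a fixed distribution, and a verifier returns $R(o\mid q)\in\{0,1\}$. \citet{torres} write $T$ both for the rollout length and for the number of updates. We reserve $T$ for the former and write $M$ for the latter.

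\subsection{The Guidance Operator}

\begin{definition}[Operator and Divergence; \citealp{torres}]
A guidance operator assigns to each $q$ a distribution $G(\cdot\mid q)$ on prompts, not depending on $\theta$. It is \emph{deterministic} if all these distributions are point masses. Its rollout distribution and divergence are
\[
\pi^G_\theta(o\mid q)=\E_{g\sim G(\cdot\mid q)}\,\pi_\theta(o\mid g),\qquad
\delta_G(\theta)=\sup_q\tfrac12\bigl\|\pi^G_\theta(\cdot\mid q)-\pi_\theta(\cdot\mid q)\bigr\|_1 .
\]
\end{definition}

Let $p_q(\theta)$ and $p^G_q(\theta)$ be the expected rewards under $\pi_\theta(\cdot\mid q)$ and $\pi^G_\theta(\cdot\mid q)$. Their difference $\kappa_q=p_q^G-p_q$ is the \emph{guidance quality} on $q$. It satisfies $|\kappa_q|\le\delta_G$.

\subsection{The Estimator}

Fix a group size $K\ge2$. Given $q$ and prompts $g_1,\dots,g_K$, draw $o_i\sim\pi_\theta(\cdot\mid g_i)$ independently. Let $R_i=R(o_i\mid q)$, let $\bar R$ be their mean, and put $A_i=(R_i-\bar R)/\sqrt{\bar R(1-\bar R)}$, with $0/0=0$. The group gradient is
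\[
\frac1K\sum_{i=1}^K A_iS_i,\qquad S_i=\nabla\log\pi_\theta(o_i\mid g_i).
\]
Call it $\widehat g^{(I)}$ when every $g_i$ equals $q$, and $\widehat g^{(G)}$ when the $g_i$ are independent draws from $G(\cdot\mid q)$. For $\lambda\in[0,1]$, GA-GRPO uses $\gGA=(1-\lambda)\widehat g^{(I)}+\lambda\widehat g^{(G)}$. As in the analysis of \citet{torres}, there is no clipping or KL penalty.

Advantages sum to zero in each group, so their mean cannot serve as an objective. We use the functions whose gradients are the mean updates. Define
\[
b_j=\sqrt{\frac{K-1-j}{j+1}},\qquad
w(p)=\E_{U\sim\mathrm{Bin}(K-1,p)}\bigl[b_U+b_{K-1-U}\bigr],\qquad
h(p)=\int_0^pw,
\]
and set $J=\E_q\,h(p_q)$, $J_G=\E_q\,h(p^G_q)$ and $J_\lambda=(1-\lambda)J+\lambda J_G$.

\subsection{Notation Table}

Table~\ref{tab:notation} lists the recurring symbols. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

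\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$T,\ K,\ M$ & Rollout length, group size, number of updates\\
$L,\ \beta$ & Lipschitz and smoothness constants of token log-probabilities\\
$\delta\in(0,1],\ \Lambda$ & Divergence bound, and $\log(e/\delta)$\\
$r$ & The radius $\min\{1,\sqrt{\Lambda/T}\}/(5L)$\\
$p_q,\ p^G_q,\ \kappa_q$ & Unguided and guided expected rewards, and their difference\\
$J,\ J_G,\ J_\lambda$ & Unguided, guided and mixed objectives\\
$B_0,\ \Bdet,\ \Bsto$ & The rates in \eqref{eq:rates}\\
\bottomrule
\end{tabular}
\caption{Symbols used throughout.}
\label{tab:notation}
\end{table}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Smoothness]
\label{asm:smooth}
Every token log-probability is twice continuously differentiable on $\mathbb R^d$. Its gradient has norm at most $L$ and its Hessian has operator norm at most $\beta$, where $\beta\ge L^2>0$.
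\end{assumption}

\begin{assumption}[Bounded Divergence near $\theta$]
\label{asm:div}
We have $\delta_G(\theta')\le\delta$ whenever $\|\theta'-\theta\|\le r$, where $r=\min\{1,\sqrt{\Lambda/T}\}/(5L)$.
\end{assumption}

Assumption~\ref{asm:smooth} is in force throughout. The condition $\beta\ge L^2$ can always be met by enlarging $\beta$. \citet{torres} bound the divergence only at the iterates. Example A2 in Section~\ref{sec:analysis} shows that this gives no control of the bias, so a neighbourhood is needed. Our lower bounds satisfy the divergence bound at every parameter.

Since $\log x\le m(x^{1/m}-1)$, we have
\begin{equation}
\label{eq:log}
\delta\Lambda\le m\,\delta^{1-1/m}\qquad(m\ge1).
\end{equation}

\subsection{Mean Update, Interpolation and Oscillation}

The first lemma reduces the GRPO bias to the gradient of the guidance quality. Part (i) is the computation of \citet{davis}.

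\begin{lemma}[Mean Update]
\label{lem:mean}
We have $1/2\le w\le2\sqrt K$, and:
\begin{enumerate}
\item[(i)] $\E\,\gGA=\nabla J_\lambda$;
\item[(ii)] $\|\nabla\kappa_q\|\le L\sqrt T$ and $\|\nabla J_G-\nabla J\|\le\E_q\bigl[2\sqrt K\,\|\nabla\kappa_q\|+KL\sqrt T\,|\kappa_q|\bigr]$;
\item[(iii)] $\E\|\gGA\|^2\le L^2T$ and $\|\nabla^2J_\lambda\|\le4K\beta T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $w$ follow from $b_j\le\sqrt K$ and $b_j^2+b_{K-1-j}^2\ge(K-1)/K$. Fix $q$, and let $p$ be $p_q$ or $p_q^G$.

(i) Let $U$ count the successes other than rollout $i$. It is independent of $(g_i,o_i)$, and $A_i=R_ib_U-(1-R_i)b_{K-1-U}$. Also $\E[R_iS_i]=\nabla p=-\E[(1-R_i)S_i]$. Hence $\E[A_iS_i]=w(p)\nabla p$.

(ii) Token scores are martingale differences, so $\E\|S_i\|^2\le L^2T$. Apply Cauchy--Schwarz to $\nabla p=\E[(R_i-p)S_i]$ and to $p(1-p)w'(p)=\mathrm{Cov}(b_U+b_{K-1-U},U)$. This gives
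\begin{equation}
\label{eq:cs}
\|\nabla p\|\le L\sqrt{Tp(1-p)},\qquad |w'(p)|\sqrt{p(1-p)}\le K .
\end{equation}
The first claim follows. For the second, name the two expected rewards $p,\tilde p$ so that $p(1-p)\le\tilde p(1-\tilde p)$, and write
\[
w(\tilde p)\nabla\tilde p-w(p)\nabla p=w(\tilde p)(\nabla\tilde p-\nabla p)+\bigl(w(\tilde p)-w(p)\bigr)\nabla p .
\]
By concavity, $x(1-x)\ge p(1-p)$ for $x$ between $p$ and $\tilde p$. So \eqref{eq:cs} bounds the last term by $KL\sqrt T\,|\tilde p-p|$.

(iii) Since $\sum_iA_i^2\le K$, a group gradient has squared norm at most $K^{-1}\sum_i\|S_i\|^2$. Next, $\nabla^2p=\E[R_i(S_iS_i^\top+\nabla S_i)]$ has norm at most $2\beta T$. With \eqref{eq:cs}, this gives $\|\nabla^2h(p)\|\le4\sqrt K\beta T+KL^2T/2\le4K\beta T$.
\end{proof}

We now separate the two sources of curvature. Fix $\theta$, a unit vector $v$ and a prompt $g$. For real $u$ and complex $z$, put
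\[
P^g_u(o)=\pi_{\theta+uv}(o\mid g),\qquad
s_t=v^\top\nabla\log\pi_\theta(a_t\mid g,a_{<t}),\qquad
\widetilde P^g_z(o)=P^g_0(o)\prod_{t=1}^T(1+zs_t).
\]
Thus $\widetilde P^g$ linearises each token probability and keeps the product. It has the same value and derivative at $0$ as $P^g$.

\begin{lemma}[Polynomial Surrogate]
\label{lem:surrogate}
For all complex $z$ and all real $|u|\le1/(2L)$,
\[
\|\widetilde P^g_z\|_1\le e^{L^2T|z|^2/2},\qquad
\|P^g_u-\widetilde P^g_u\|_1\le\tfrac32\beta\sqrt T\,u^2 .
\]
\end{lemma}

\begin{proof}
Fix a prefix. Write $\pi_u(a)$ for its next-token law at $\theta+uv$, and $s(a)$ for the directional score at $u=0$. Since $\sum_a\pi_0(a)s(a)=0$,
\[
\sum_a\pi_0(a)\,|1+zs(a)|\le\Bigl(\sum_a\pi_0(a)\,|1+zs(a)|^2\Bigr)^{1/2}\le\bigl(1+L^2|z|^2\bigr)^{1/2}.
\]
Summing out the tokens from last to first proves the first bound.

For $|u|\le1/(2L)$, the vector $\tilde\pi_u=\pi_0(1+us)$ is a probability distribution. Put $X=\log(\pi_u/\tilde\pi_u)$. Taylor's theorem and the bound $|y-\log(1+y)|\le y^2$ for $|y|\le1/2$ give
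\[
|X|\le\beta u^2/2+L^2u^2\le\epsilon:=3\beta u^2/2 .
\]
By Hoeffding's lemma, $1=\E_{\pi_u}e^{-X}\le\exp(-\E_{\pi_u}X+\epsilon^2/2)$. Hence $\mathrm{KL}(\pi_u\|\tilde\pi_u)\le\epsilon^2/2$ at every prefix. The chain rule gives $\mathrm{KL}(P^g_u\|\widetilde P^g_u)\le T\epsilon^2/2$, and Pinsker's inequality gives the second bound.
\end{proof}

Bernstein's inequality states that a real polynomial $Q$ of degree at most $N$ satisfies $|Q'(0)|\le N\max_{[-1,1]}|Q|$ \citep{borwein}. We need a version in which the bound on $Q$ grows away from the origin.

\begin{lemma}[Weighted Bernstein Inequality]
\label{lem:bernstein}
Let $N$ be odd and let $m\ge1$ be an integer. Suppose that a real polynomial $Q$ of degree at most $N$ satisfies $|Q(u)|\le\epsilon+\Gamma|u|^m$ on $[-\ell,\ell]$, where $\epsilon,\Gamma\ge0$. Then for every $\Omega\ge N/\ell$,
\[
|Q'(0)|\le(m+1)\bigl(\epsilon\,\Omega+\Gamma\,\Omega^{1-m}\bigr).
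\]
\end{lemma}

\begin{proof}
Shrink $\ell$ to $N/\Omega$. As $N$ is odd, $W(x)=\sin(N\arcsin x)/(Nx)$ is an even polynomial of degree $N-1$. It satisfies $W(0)=1$ and $|W(x)|\le\min\{1,1/(N|x|)\}$ on $[-1,1]$. So $Q(\ell x)W(x)^m$ has degree at most $(m+1)N$ and is bounded by $\epsilon+\Gamma\Omega^{-m}$ on $[-1,1]$. Its derivative at $0$ is $\ell Q'(0)$. Apply Bernstein's inequality.
\end{proof}

For a deterministic operator we compare just two likelihoods on each rollout. Six evaluation points then suffice, however large the scores are. This is what removes the logarithm.

\begin{lemma}[Six-Point Inequality]
\label{lem:six}
Let $\alpha_1,\alpha_2$ be real polynomials of degree at most two with $|\alpha_i''|\le1$, and let $D=e^{\alpha_1}-e^{\alpha_2}$. Then
\[
|D'(0)|\le C\sum_{j\in\{\pm1,\pm2,\pm3\}}|D(j)| .
\]
\end{lemma}

\begin{proof}
By symmetry assume $\alpha_1(0)\ge\alpha_2(0)$. Put
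\[
\Delta=\alpha_1-\alpha_2,\qquad
\epsilon=\min\bigl\{1,\max(|\Delta(0)|,|\Delta'(0)|)\bigr\},\qquad
H_i=e^{\alpha_i(0)}\bigl(1+|\alpha_i'(0)|\bigr).
\]
Then $0\le D(0)\le\epsilon e^{\alpha_1(0)}$ and $|\Delta'(0)|\le\epsilon(1+|\alpha_1'(0)|+|\alpha_2'(0)|)$. Therefore
\[
|D'(0)|=\bigl|D(0)\alpha_1'(0)+e^{\alpha_2(0)}\Delta'(0)\bigr|\le\epsilon\,(2H_1+H_2).
\]
Fix $i$, and choose $\sigma\in\{\pm1\}$ with $\sigma\alpha_i'(0)\ge0$. Since $\Delta$ has degree at most two,
\[
\Delta(0)=3\Delta(\sigma)-3\Delta(2\sigma)+\Delta(3\sigma),\qquad
\sigma\Delta'(0)=-\tfrac52\Delta(\sigma)+4\Delta(2\sigma)-\tfrac32\Delta(3\sigma).
\]
So some $j\in\{\sigma,2\sigma,3\sigma\}$ has $|\Delta(j)|\ge\epsilon/8$. At this point $\alpha_i(j)\ge\alpha_i(0)+|\alpha_i'(0)|-9/2$, and hence
\[
|D(j)|\ge e^{\alpha_i(j)}\bigl(1-e^{-|\Delta(j)|}\bigr)\ge e^{-9/2}H_i\,\epsilon/16 .
\]
Using this for $i=1,2$ completes the proof.
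\end{proof}

The lower bounds need rewards that oscillate much faster than any single token probability does. For $0<\rho\le1/2$ and $x\in\mathbb R$, let $\mu_x$ be the law of $2n$ independent signs $y=(X_1,Y_1,\dots,X_n,Y_n)$ with $\E X_j=\rho\cos x$ and $\E Y_j=\rho\sin x$. Expand $\mu_x(y)=\sum_{|j|\le2n}\widehat\mu_j(y)e^{ijx}$. The largest amplitude that a bounded statistic can have at frequency $k$ is
\[
\nu(k,\rho)=\max_{f:\{\pm1\}^{2n}\to[-1,1]}\Bigl|\sum_yf(y)\,\widehat\mu_k(y)\Bigr| .
\]

\begin{lemma}[Oscillation Amplitudes]
\label{lem:osc}
(i) If $1\le k\le n$, then $\nu(k,1/2)\ge\frac18e^{-14k^2/n}$. (ii) If $\rho\le1/(2\sqrt n)$, then $\nu(1,\rho)\ge\rho\sqrt n/4$.
\end{lemma}

\begin{proof}
(i) The variables $2(X_j+iY_j)$ are independent, with mean $e^{ix}$ and squared modulus $8$. Form $k$ disjoint blocks of $\lfloor n/k\rfloor\ge n/(2k)$ of them, and let $Z$ be the product of the block averages. For every $x$,
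\[
\E_{\mu_x}Z=e^{ikx},\qquad
\E_{\mu_x}|Z|^2=\Bigl(1+\frac7{\lfloor n/k\rfloor}\Bigr)^k\le V:=e^{14k^2/n}.
\]
The truncation $\widetilde Z=Z\,\mathbf 1\{|Z|\le2V\}$ therefore satisfies $|\E_{\mu_x}\widetilde Z-e^{ikx}|\le1/2$ for every $x$. So the $k$th Fourier coefficient of $x\mapsto\E_{\mu_x}\widetilde Z$ has modulus at least $1/2$. Either the real or the imaginary part of $\widetilde Z/(2V)$ is then an admissible $f$ with amplitude at least $1/(8V)$.

(ii) Let $X=\sum_jX_j$ and $f=\operatorname{sign}X$. Write $\E_0$ for expectation under fair signs. H\"older's inequality gives
\begin{equation}
\label{eq:khin}
\E_0|X|\ge(\E_0X^2)^{3/2}(\E_0X^4)^{-1/2}\ge\sqrt{n/3}.
\end{equation}
Put $t=\rho\cos x$. The $X_j$ have joint density $(1-t^2)^{n/2}e^{X\operatorname{artanh}t}$ with respect to fair signs, and $(1-t^2)^n\ge3/4$. Hence
\[
t\,\E_{\mu_x}f=(1-t^2)^{n/2}\,|t|\,\E_0\sinh\bigl(|X|\operatorname{artanh}|t|\bigr)\ge t^2\sqrt n/2 .
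\]
Dividing by $\rho$ and averaging over $x$ shows that the first Fourier coefficient has real part at least $\rho\sqrt n/4$.
\end{proof}

\subsection{Main Theorems}

The first theorem makes no assumption on total variation, and its proof applies to any reward with values in $[0,1]$.

\begin{theorem}[From Values to Gradients]
\label{thm:value}
Suppose that for some constant $\kappa_0\in[-1,1]$ we have $|\kappa_q-\kappa_0|\le\delta$ on the ball of radius $r$ around $\theta$. Then $\|\nabla\kappa_q(\theta)\|\le200\,\Bsto$.
\end{theorem}

\begin{proof}
Fix a unit vector $v$, and consider the polynomial with real coefficients
\[
F(z)=\sum_o\Bigl(R(o\mid q)-\frac12\Bigr)\Bigl(\E_{g\sim G(\cdot\mid q)}\widetilde P^g_z(o)-\widetilde P^q_z(o)\Bigr)-\kappa_0 .
\]
Then $F'(0)=v^\top\nabla\kappa_q(\theta)$. Lemma~\ref{lem:surrogate} gives
\[
|F(z)|\le2e^{L^2T|z|^2/2}\quad(z\in\mathbb C),\qquad
|F(u)|\le\delta+\tfrac32\beta\sqrt T\,u^2\quad(-r\le u\le r).
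\]
Let $N$ be the least odd integer with $N\ge\Lambda$, so that $N\le3\Lambda$. Let $Q$ be the Taylor polynomial of $F$ of degree $N$. On the circle $|z|=5r$ we have $|F|\le2e^{N/2}$. For $|u|\le r$, Cauchy's estimates therefore give
\[
|F(u)-Q(u)|\le2e^{N/2}\sum_{j>N}5^{-j}\le e^{-N}\le\delta .
\]
Apply Lemma~\ref{lem:bernstein} with $m=2$, $\ell=r$, $\epsilon=2\delta$, $\Gamma=\frac32\beta\sqrt T$ and $\Omega=\max\{N/r,\ (\beta\sqrt T/\delta)^{1/2}\}$. We obtain
\[
|F'(0)|=|Q'(0)|\le6\delta N/r+11\sqrt{\beta\delta}\,T^{1/4}.
\]
Here $N/r\le15L(\sqrt{T\Lambda}+\Lambda)$, and $\delta L\Lambda\le2\sqrt{\beta\delta}$ by \eqref{eq:log}. So
\[
|F'(0)|\le90\,\delta L\sqrt{T\Lambda}+191\sqrt{\beta\delta}\,T^{1/4}.
\]
Combine this with $\|\nabla\kappa_q\|\le L\sqrt T$ from Lemma~\ref{lem:mean}.
\end{proof}

\begin{theorem}[Upper Bound on Guidance Bias]
\label{thm:upper}
Let $B=\Bdet$ if $G$ is deterministic, and $B=\Bsto$ otherwise. Under Assumption~\ref{asm:div},
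\[
\|\E\,\gGA(\theta)-\nabla J(\theta)\|\le CK\lambda B .
\]
\end{theorem}

\begin{proof}
The bias equals $\lambda(\nabla J_G-\nabla J)$. By Lemma~\ref{lem:mean}(ii) it suffices to show that $\|\nabla\kappa_q(\theta)\|\le CB$ for each $q$. For general $G$ this is Theorem~\ref{thm:value} with $\kappa_0=0$.

Suppose now that $G$ sends $q$ to a single prompt $q'$. Fix a unit vector $v$, and put
\[
\zeta=\min\Bigl\{\frac1{15L\sqrt T},\ \Bigl(\frac{\delta}{\beta\sqrt T}\Bigr)^{1/2}\Bigr\},\qquad
\overline P^g_u(o)=P^g_0(o)\exp\Bigl(u\sum_ts_t-\frac{u^2}2\sum_ts_t^2\Bigr).
\]
Let $|u|\le3\zeta$, and note that $3\zeta\le r$. We have $|\log(1+y)-y+y^2/2|\le|y|^3$ for $|y|\le1/2$. Hence $|\log(\overline P^g_u/\widetilde P^g_u)|\le TL^3|u|^3\le1$ on every rollout. As $\widetilde P^g_u$ is a probability distribution,
\[
\|\overline P^g_u-\widetilde P^g_u\|_1\le2TL^3|u|^3\le\tfrac12\beta\sqrt T\,u^2 .
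\]
With Lemma~\ref{lem:surrogate} this gives $\|\overline P^g_u-P^g_u\|_1\le2\beta\sqrt T\,u^2\le18\delta$. Assumption~\ref{asm:div} then yields $\|\overline P^{q'}_u-\overline P^q_u\|_1\le38\delta$.

For each $o$, the function $x\mapsto\log\overline P^g_{\zeta x}(o)$ is a polynomial of degree at most two. Its second derivative has modulus at most $\zeta^2L^2T\le1$. Apply Lemma~\ref{lem:six} to the pair $g=q',q$ and sum over $o$. Since $\overline P^g$ and $P^g$ have the same derivative at $0$,
\[
\zeta\sum_o\bigl|v^\top\nabla\pi_\theta(o\mid q')-v^\top\nabla\pi_\theta(o\mid q)\bigr|\le C\delta .
\]
Thus $\|\nabla\kappa_q(\theta)\|\le C\delta/\zeta\le C(\delta L\sqrt T+\sqrt{\beta\delta}\,T^{1/4})$. Combine this with $\|\nabla\kappa_q\|\le L\sqrt T$.
\end{proof}

\begin{theorem}[Matching Lower Bound]
\label{thm:lower}
Let $T\ge8$, $\delta\in(0,1]$, $\beta\ge L^2>0$ and $B\in\{\Bdet,\Bsto\}$. There is an instance with one question, $d=1$ and vocabulary $\{\pm1\}$ that satisfies Assumption~\ref{asm:smooth} and has $\delta_G(\theta)\le\delta$ for all $\theta\in\mathbb R$, with the following properties. The operator uses at most $T$ prompts, and it is deterministic if $B=\Bdet$. For all $K\ge2$ and $\lambda\in[0,1]$,
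\begin{equation}
\label{eq:apart}
|J'(\theta)|+|J_\lambda'(\theta)|\ge c\lambda B\qquad\text{for every }\theta\in\mathbb R .
\end{equation}
Moreover, $\theta=0$ maximises $J$, so the bias of $\gGA$ at $0$ is at least $c\lambda B$.
\end{theorem}

\begin{proof}
We build three instances from one template, one for each term in \eqref{eq:rates}.

\emph{The template.} Let $n=\lfloor T/8\rfloor$, so that $T\le15n$. The parameters are $\rho\in(0,1/2]$, an integer $k\in[1,n]$, a frequency $\omega>0$ and a weight $\gamma\in(0,1]$. Write $x=\omega\theta$ and $\nu=\nu(k,\rho)$. Let $f$ attain $\nu$, say $\sum_yf(y)\widehat\mu_k(y)=\nu e^{i\varphi}$.

Let $\Xi$ be a set of equally spaced angles in $[0,2\pi)$, whose size is the least power of two exceeding $3n$. Then $|\Xi|\le T$, and an angle can be written with at most $2n$ bits. Put $\chi(\xi)=e^{-i(k\xi+\varphi)}$. Since $|\Xi|>2n+k$, a uniform $\xi\in\Xi$ satisfies
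\begin{equation}
\label{eq:filter}
\E_\xi\,\chi(\xi)=0,\qquad
\E_\xi\,\mu_{x+\xi}=\widehat\mu_0,\qquad
\E_\xi\bigl[\chi(\xi)\mu_{x+\xi}\bigr]=e^{i(kx-\varphi)}\widehat\mu_k .
\end{equation}
In particular, $\E_\xi[\chi(\xi)\,\E_{\mu_{x+\xi}}f]=\nu e^{ikx}$.

Under every prompt, a rollout consists of the following parts, in order:
\begin{enumerate}
\item fair tokens that spell a uniform angle $\xi\in\Xi$;
\item a block $y\sim\mu_{x+\xi}$ of $2n$ tokens;
\item a second block $y'$ of $2n$ tokens, independent of $y$ given $\xi$;
\item fair padding up to length $T-1$;
\item an answer token, equal to $+1$ with probability $\frac12+\frac18\bigl(\gamma\re\chi(\xi)\,f(y)+\tau\bigr)$.
\end{enumerate}
Here $\tau\in[-1,1]$ is a function of the prompt and the earlier tokens. The reward is $1$ exactly when the answer token is $+1$. Each instance specifies $\tau$ and the law of $y'$. In each case \eqref{eq:filter} gives
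\begin{equation}
\label{eq:quadrature}
p_q(\theta)=\text{const}+\frac{\gamma\nu}8\cos(k\omega\theta),\qquad
\kappa_q(\theta)=\frac{\gamma\nu}8\sin(k\omega\theta).
\end{equation}

All token probabilities will be positive. Those that depend on $\theta$ will have the form $\frac12(1+\rho\cos(\omega\theta+\text{const}))$. The logarithm of such a function has first derivative at most $2\rho\omega$ in modulus, and second derivative at most $2\rho\omega^2+4\rho^2\omega^2\le4\rho\omega^2$. So Assumption~\ref{asm:smooth} holds provided that
\begin{equation}
\label{eq:regular}
2\rho\omega\le L,\qquad4\rho\omega^2\le\beta .
\end{equation}
The choices below all satisfy \eqref{eq:regular}.

\emph{Instance I: the term $\delta L\sqrt T$.} Take $\rho=1/2$, $\omega=L/2$, $k=\lceil\sqrt n\rceil$ and $\gamma=\delta$. There is one hint. The block $y'$ is fair under both prompts. Put $\tau=0$ without the hint, and $\tau=\delta\im\chi(\xi)\,f(y)$ with it. Only the answer token is affected, so $\delta_G\le\delta/8$. Since $k^2\le4n$, Lemma~\ref{lem:osc}(i) gives $\nu\ge c$. Hence $\gamma\nu k\omega\ge c\,\delta L\sqrt T$.

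\emph{Instance II: the term $B_0$.} Take $\rho=\delta/(2\sqrt n)$, $k=1$, $\gamma=1$ and $\omega=\min\{L/(2\rho),\sqrt{\beta/(4\rho)}\}$. There is one hint, and $\tau=\im\chi(\xi)\,f(y')$ under both prompts. The block $y'$ is fair without the hint and has law $\mu_{x+\xi}$ with it. A sign of mean $t$ has KL divergence at most $t^2$ from a fair sign. Pinsker's inequality therefore gives $\delta_G\le\sqrt{n\rho^2/2}\le\delta$. By Lemma~\ref{lem:osc}(ii), $\nu\ge\delta/8$, so
\[
\gamma\nu k\omega\ge\tfrac18\min\bigl\{L\sqrt n,\ \sqrt{\beta\delta/2}\;n^{1/4}\bigr\}\ge cB_0 .
\]

\emph{Instance III: the term $\delta L\sqrt{T\Lambda}$, when $\Lambda\le T$.} Take $\rho=1/2$, $\omega=L/2$, $k=\lceil\sqrt{n\Lambda}/8\rceil\le n$ and $\gamma=\min\{1,\delta/\nu\}$. Put $\tau=f(y')$ under all prompts. Without a hint, $y'$ has law $\widehat\mu_0$. By \eqref{eq:filter} this is a positive probability distribution, and it does not depend on $\theta$.

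The hints are indexed by $\xi'\in\Xi$. The operator chooses $\xi'$ with probability $(1+\gamma\im\chi(\xi'))/|\Xi|$, and under that hint $y'\sim\mu_{x+\xi'}$. Under every prompt, $y'$ is independent of $(\xi,y)$. By \eqref{eq:filter}, the guided law of $y'$ is
\[
\widehat\mu_0+\gamma\im\bigl(e^{i(kx-\varphi)}\widehat\mu_k\bigr).
\]
Test the second term against its own sign. By the definition of $\nu$, its $\ell_1$ norm is at most $\gamma\nu\le\delta$. The rest of the rollout is generated by the same rule under all prompts, so $\delta_G\le\delta$.

Either $k=1$ or $k\le\sqrt{n\Lambda}/4$, and in both cases $14k^2/n\le14+\Lambda$. Lemma~\ref{lem:osc}(i) gives $\nu\ge c\delta$. Hence $\gamma\nu=\min\{\nu,\delta\}\ge c\delta$, and $\gamma\nu k\omega\ge c\,\delta L\sqrt{T\Lambda}$.

\emph{Conclusion.} For $\Bdet$, take the better of Instances I and II. For $\Bsto$ with $\Lambda\le T$, take the better of II and III. If $\Lambda>T$, then \eqref{eq:log} gives $\delta L\sqrt{T\Lambda}\le2L\sqrt\delta\le2B_0$, so II suffices. In all cases $\gamma\nu k\omega\ge cB$.

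By \eqref{eq:quadrature} and $w\ge1/2$, at every $\theta$,
\[
|J'|+|J_G'|\ge\tfrac12\bigl(|p_q'|+|p_q'+\kappa_q'|\bigr)\ge\tfrac12\max\{|p_q'|,|\kappa_q'|\}\ge\frac{\gamma\nu k\omega}{16\sqrt2}.
\]
Also $\lambda|J_G'|\le|J_\lambda'|+(1-\lambda)|J'|$, so $\lambda(|J'|+|J_G'|)\le|J'|+|J_\lambda'|$. This proves \eqref{eq:apart}. Finally, $0$ maximises $p_q$, and $h$ is increasing.
\end{proof}

\begin{corollary}[Stationarity Floor]
\label{cor:floor}
Run $\theta_{j+1}=\theta_j+\eta\,\gGA(\theta_j)$ with fresh samples and $\eta=1/(LT\sqrt{\beta M})$. Let $\bar\theta$ be uniform on $\theta_0,\dots,\theta_{M-1}$, and put $\epsilon_M=2\sqrt{KLT}\,(\beta/M)^{1/4}$. If Assumption~\ref{asm:div} holds at every iterate and $B$ is as in Theorem~\ref{thm:upper}, then
\[
\E\|\nabla J(\bar\theta)\|\le CK\lambda B+\epsilon_M .
\]
On the instances of Theorem~\ref{thm:lower}, $\E\|\nabla J(\bar\theta)\|\ge c\lambda B-\epsilon_M$ from every starting point.
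\end{corollary}

\begin{proof}
By Lemma~\ref{lem:mean},
\[
\E J_\lambda(\theta_{j+1})\ge\E J_\lambda(\theta_j)+\eta\,\E\|\nabla J_\lambda(\theta_j)\|^2-2\eta^2K\beta L^2T^2 .
\]
Sum over $j$ and use $0\le J_\lambda\le2\sqrt K$. This gives
\[
\E\|\nabla J_\lambda(\bar\theta)\|^2\le\frac{2\sqrt K}{\eta M}+2\eta K\beta L^2T^2\le\epsilon_M^2 .
\]
The two claims follow from Theorem~\ref{thm:upper} and from \eqref{eq:apart}.
\end{proof}

Many networks have more than two bounded derivatives. Each further derivative reduces the second term, but no finite number removes it.

\begin{theorem}[Smoother Policies]
\label{thm:smooth}
Fix $m\ge2$. Restrict to policies whose token log-probabilities are $C^m$, with $j$th derivatives along unit directions bounded by $L^j$ for $1\le j\le m$. In this class, Theorem~\ref{thm:value} and the stochastic cases of Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with constants depending on $m$, and with $\Bsto$ replaced by
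\[
\delta L\sqrt{T\Lambda}+L\,\delta^{1-1/m}\,T^{1/(2m)} .
\]
\end{theorem}

\begin{proof}
Constants in this proof may depend on $m$.

\emph{Upper bound.} Fix a prefix. By the chain rule, the $j$th derivative of $u\mapsto\pi_u(a)/\pi_0(a)$ is bounded by $CL^j$ for $j\le m$ and $|u|\le1/L$. Let $1+y_a(z)$ be its Taylor polynomial of degree $m-1$. Since $\sum_a\pi_u(a)=1$, we have $\sum_a\pi_0(a)y_a(z)=0$. There is $C_1\ge1$ such that $|y_a(z)|\le C_1L|z|$ for complex $|z|\le1/L$.

For real $|u|\le1/(2C_1L)$, both $\pi_u(a)/\pi_0(a)$ and $1+y_a(u)$ are at least $1/2$. By Taylor's theorem their logarithms differ by at most $CL^m|u|^m$. Replace $1+zs_t$ by $1+y_{a_t}(z)$ in the definition of $\widetilde P^g$. On these two ranges, the proof of Lemma~\ref{lem:surrogate} gives
\[
\|\widetilde P^g_z\|_1\le e^{C_1^2L^2T|z|^2/2},\qquad
\|P^g_u-\widetilde P^g_u\|_1\le CL^m\sqrt T\,|u|^m .
\]
Define $F$, $N$ and $Q$ as in Theorem~\ref{thm:value}, and use Cauchy's estimates on $|z|=5r/C_1$. They give $|Q(u)|\le2\delta+CL^m\sqrt T|u|^m$ for $|u|\le r/C_1$. Lemma~\ref{lem:bernstein} with $\Omega=\max\{C_1N/r,\ L(\sqrt T/\delta)^{1/m}\}$ yields
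\[
|F'(0)|\le C\bigl(\delta L\sqrt{T\Lambda}+\delta L\Lambda+L\delta^{1-1/m}T^{1/(2m)}\bigr).
\]
By \eqref{eq:log}, the last term absorbs the middle one. The bias bound follows from Lemma~\ref{lem:mean}(ii).

\emph{Lower bound.} For $\rho\le1/2$ and $1\le j\le m$, the $j$th derivative of $\log(1+\rho\cos(\omega\theta+\text{const}))$ is bounded by $C_2\rho\omega^j$, for some $C_2\ge1$. So $\omega=L\rho^{-1/m}/C_2$ is admissible. With this $\omega$ and no other change, Instance II has $\gamma\nu k\omega\ge cL\delta^{1-1/m}T^{1/(2m)}$, and Instance III has $\gamma\nu k\omega\ge c\delta L\sqrt{T\Lambda}$. If $\Lambda>T$, Instance II suffices by \eqref{eq:log}. The proof then ends as in Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Discussion}

\paragraph{Consequence 1 (When the Bias Is Linear).} Fix $L$, $\beta$ and $K$. For deterministic hints the worst-case bias is of order $\lambda\delta\sqrt T$ if and only if $\delta\gtrsim T^{-1/2}$. Below this threshold it scales as $\sqrt\delta$. It remains linear in $\lambda$, so lowering the weight of a weak hint reduces the worst-case bias faster than weakening the hint further.

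\paragraph{Consequence 2 (The Cost of Randomisation).} In Instance III each hint has a large effect, and the effects cancel in the mixture except at one high frequency. Lemma~\ref{lem:six} rules out such cancellation for a single hint. For $\delta\ge T^{-1/2}$ the two worst cases differ by a factor of order $\sqrt\Lambda$.

\paragraph{Consequence 3 (Strong Hints).} A hint that changes the wording of a long answer can have divergence close to $1$. Theorem~\ref{thm:value} still applies. If the hint raises the success probability by nearly the same amount throughout a ball of radius $r$, the gradients of the guided and unguided success probabilities are close.

\section{Analysis}
\label{sec:analysis}

We give three explicit examples. Each has one question, one parameter and tokens in $\{\pm1\}$. Each satisfies Assumption~\ref{asm:smooth} by \eqref{eq:regular}.

\paragraph{A1. The Fourth Root from Majority.} Let $L=\beta=1$, $\rho=\delta/(2\sqrt T)$ and $\omega=1/(2\sqrt\rho)$. Without the hint, tokens are independent and fair. With it, they are independent with mean $\rho\sin(\omega\theta)$. Reward a positive token sum. Pinsker's inequality gives $\delta_G\le\delta$ everywhere. The function $p_q$ is constant, while by \eqref{eq:khin},
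\[
(p^G_q)'(0)=\tfrac12\rho\omega\,\E_0\Bigl|\sum_ta_t\Bigr|\ge\tfrac1{10}\sqrt\delta\,T^{1/4}.
\]
\emph{Insight:} letting $\delta\to0$ shows that no bound linear in $\delta$ can hold, whatever its dependence on $T$.

\paragraph{A2. Divergence at the Iterates Alone.} Keep the same reward. Let the tokens be independent, with mean $\frac\lambda2\sin(L\theta/2)$ without the hint and mean $-\frac{1-\lambda}2\sin(L\theta/2)$ with it. At $\theta=0$ the two laws coincide, and $(1-\lambda)p_q'+\lambda(p_q^G)'=0$. So $J_\lambda'(0)=0$. Exact gradient ascent started at $0$ never moves, and $\delta_G=0$ along its whole trajectory. Yet \eqref{eq:khin} gives $J'(0)\ge c\lambda L\sqrt T$. \emph{Insight:} the neighbourhood in Assumption~\ref{asm:div} cannot be dropped.

\paragraph{A3. Scoring Without the Hint.} The proof of Lemma~1 of \citet{torres} uses the score $S_i=\nabla\log\pi_\theta(o_i\mid q)$ on guided rollouts. With this choice the group gradient is one fixed function of the rollouts, of norm at most $LT$. The guided and unguided groups are within $K\delta$ in total variation. So the bias is at most $2K\lambda\delta LT$.

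This order is attained for fixed $K$. Reward $a_1=+1$. Under $q$, let $a_1$ be fair, and let the other tokens be independent with mean $\frac12\sin(L\theta/2)$. Then $J$ is constant. With probability $1-\delta$ the operator leaves $q$ unchanged. Otherwise it supplies a hint under which $a_1$ is fair and each later token independently equals $a_1$ with probability $3/4$. Thus $\delta_G\le\delta$ everywhere. At $\theta=0$ the score is $S_i=\frac L4\sum_{t\ge2}a_t$, so under guidance
\[
\E[R_iS_i]=-\E[(1-R_i)S_i]=\delta L(T-1)/16 .
\]
The formula for $A_i$ in the proof of Lemma~\ref{lem:mean} gives a bias of $\lambda\,w(1/2)\,\delta L(T-1)/16$. \emph{Insight:} the bound $\lambda\delta\sqrt T$ fails under this reading of the estimator as well.

\section{Conclusion}
\label{sec:conclusion}

For every fixed group size, the worst-case bias and stationarity floor of GA-GRPO are of order $\lambda\Bdet$ for deterministic guidance and $\lambda\Bsto$ for stochastic guidance. The fourth root of the rollout length arises because an autoregressive policy is analytic in its parameters up to an error of size $\beta\sqrt T\,u^2$ at distance $u$. The lower bounds concern the uncorrected estimator and the mixed objective, and they do not apply to importance-weighted methods. They concern stationarity, and we make no claim that trained transformers attain them. We have not optimised the dependence on the group size, nor treated groups that share a single random hint.

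\end{document}
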